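# The Exponential Worst-Case Price of Dropping the Bias in Gaussian Support Vector Machines

Claude

*Autonomous unpublished manuscript*

**Abstract**

Support vector machines (SVMs) are often trained without bias parameters, because this simplifies the solver and is believed to be harmless for universal kernels. We show that for the Gaussian kernel it can increase the required sample size exponentially. Fix the number of classes and consider problems in $\mathbb R^n$ that a Gaussian SVM with bias separates with weights of norm $B$. With bias, $O(B^2)$ examples suffice. Without bias, the worst case requires $(2n/B^2)^{\Omega(B^2)}$ examples, for large $B$ with $B^2\le n$. With fewer examples the machine is barely better than a constant classifier, even if an oracle selects the regularization parameter and the bandwidth, one of each for all classes. This holds for the binary SVM and for the Weston & Watkins, Crammer & Singer, Lee, Lin, & Wahba, and one-vs-all machines. The lower bound also covers kernel ridge and logistic regression. For the SVMs we prove an upper bound that matches the exponent up to a factor $O(\log B)$. It rests on a dimension-free rational approximation of functions in the Gaussian feature space.

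## 1 Introduction

The bias parameters of an SVM are an obstacle to fast training. They add equality constraints to the dual problem, and with many classes these constraints restrict the use of small working sets. Dogan, Glasmachers, & Igel [8] removed the bias from the machines of Weston & Watkins (WW, [26]) and Lee, Lin, & Wahba (LLW, [16]), as Crammer & Singer (CS, [7]) had done for theirs. Their solvers and their empirical comparison, which uses Gaussian kernels with tuned hyperparameters, depend on this step. It is justified by the view that a universal kernel leaves little for the bias to do [19].

This view is widely held. Binary SVMs are trained without bias for the same reason [24], and current solver analyses adopt that formulation [13]. Universal consistency [22] and the learning rates of [25] hold with and without bias. However, these statistical results concern a fixed problem and a growing sample. They do not compare how many examples the two machines need.

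We therefore ask: If a Gaussian SVM with bias separates a problem with a large margin, can a well-tuned machine without bias learn it from a comparable sample? If not, how large is the gap? The answer to the first question is no, already for two classes. The squared weight norm $B^2$ bounds the sample size of the machine with bias. Without bias it appears in the *exponent*, and the input dimension appears in the base. We determine this exponent up to a factor $O(\log B)$.

We know of no earlier separation of the two machines that holds for all hyperparameters. Lower bounds for local kernels [4] and for rotation invariant kernels in high dimension [12, 9] describe limits of the kernel and do not isolate the bias. High-dimensional asymptotics have been used to study and correct a misplaced bias (see [18]), which is a different question.

Section 2 introduces the machines and section 3 states the results. The lower bound is proved in section 4 and the upper bounds in section 5. We close with consequences for practice.

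## 2 Multi-Class SVMs With and Without Bias

Let $\mathcal H_\gamma$ be the reproducing kernel Hilbert space of $k_\gamma(x,x')=\exp(-\gamma|x-x'|^2)$, where $|\cdot|$ is the Euclidean norm. A hypothesis for $d\ge2$ classes is a function $F=f+b$ with $f\in\mathcal H_\gamma^d$ and $b\in\mathbb R^d$. We write $\|f\|^2=\sum_c\|f_c\|^2$, so that $|f(x)|\le\|f\|$. The hypothesis predicts the smallest $c$ that maximizes $F_c(x)$, and its error is the probability of a wrong prediction.

Given i.i.d. examples $(x_1,y_1),\dots,(x_\ell,y_\ell)$, the machines minimize

$$\frac12\|f\|^2+C\sum_{i=1}^\ell L_{y_i}\big(F(x_i)\big). \tag{1}$$

The *bias-free* machine fixes $b=0$. With $[t]_+=\max\{0,t\}$, the four SVM losses are as follows, where OVA stands for one-vs-all and $\mathbf e_c$ is the $c$-th unit vector.

| Machine | $L_y(v)$ | $A_y$ |
|---|---|---|
| WW | $\sum_{c\ne y}[1-v_y+v_c]_+$ | $\{\mathbf e_y-\mathbf e_c: c\ne y\}$ |
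| CS | $\max_{c\ne y}[1-v_y+v_c]_+$ | $\{\mathbf e_y-\mathbf e_c: c\ne y\}$ |
| LLW | $\sum_{c\ne y}[\frac1{d-1}+v_c]_+$ | $\{-(d-1)\mathbf e_c: c\ne y\}$ |
| OVA | $[1-v_y]_++\sum_{c\ne y}[1+v_c]_+$ | $\{\mathbf e_y\}\cup\{-\mathbf e_c: c\ne y\}$ |

For LLW let $V=\{v:\sum_cv_c=0\}$ and set the loss to $\infty$ outside $V$. Projecting onto $V$ shows that solutions of (1) are $V$-valued. For the other machines let $V=\mathbb R^d$. For $d=2$, all four machines are the binary SVM up to scaling.

The sets $A_y$ describe the target margins. We have $L_y(v)=0$ if and only if $v\in V$ and $\langle a,v\rangle\ge1$ for all $a\in A_y$. If $v\in V$ and all these inner products are positive, then $v_y$ is the unique largest entry of $v$. Each $A_y$ has at most $d$ elements, all of norm at most $d$. The *hard-margin* machine, written $C=\infty$, replaces every positive value of the loss by $\infty$.

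**Separable problems.** A distribution is *$B$-separable* for a machine if there are $\gamma^*>0$, a $V$-valued $f\in\mathcal H^d_{\gamma^*}$ with $\|f\|\le B$, and $b\in V$ such that $L_y(f(x)+b)=0$ almost surely. This is the usual margin assumption for the machine with bias.

**Regular losses.** Our lower bound only requires that the machine behaves sensibly on a single example. Let $L_y:\mathbb R^d\to[0,\infty]$ be convex, lower semicontinuous, and somewhere finite. Define

$$p_y(C)=\arg\min_v\ \tfrac12|v|^2+C\,L_y(v).$$

We call the loss *regular* if, for every $C\in(0,\infty)$, the norm $\theta(C)=|p_y(C)|$ is positive and independent of $y$, and

$$p_y(C)_y-p_y(C)_c\ \ge\ \theta(C)/\sqrt d\qquad\text{for all }c\ne y. \tag{2}$$

The function $\theta$ is non-decreasing. Indeed, adding the optimality inequalities for $C<C'$ gives $(1/C-1/C')(\theta(C)^2-\theta(C')^2)\le0$.

For WW, CS, LLW, and the multinomial logistic loss, the minimizer has coordinate sum zero, so symmetry gives $p_y=\kappa(\mathbf e_y-\mathbf 1/d)$. For OVA, and for least squares with targets $\pm1$, we get $p_y=\kappa(2\mathbf e_y-\mathbf 1)$. In each case $\kappa>0$, because the loss has negative slope along this line at $\kappa=0$. The hard-margin losses have minimizers of the same form and are infinite for $\kappa\le0$. Thus all of these losses are regular.

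## 3 The Price of Dropping the Bias

Let $r_d=(d-1)/(2d-1)$. This number is $1/3$ for two classes and increases to $1/2$.

**Theorem 1.** *For every $d\ge2$ and $\varepsilon\in(0,1/3)$ there is a constant $K$ with the following property. For all integers $j\ge1$ and $n\ge Kj$ there is a $d$-class distribution on $\mathbb R^{n+2}$ such that:*

*(a) It is $B$-separable for all four SVMs with $B^2\le Kj$, and some constant classifier has error at most $r_d+\varepsilon$.*

*(b) For every $\ell\le(n/j)^{j/10}$, with probability at least $1-\varepsilon$ over the sample, the bias-free solution of (1) has error at least $r_d-\varepsilon$, simultaneously for all regular losses, all $C>0$, and all $\gamma>0$.*

Because (b) holds for all settings at once, it applies to every method of selecting $C$ and $\gamma$, including one that knows the true errors.

**Theorem 2.** *For every $d\ge2$ and $\varepsilon\in(0,1/3)$ there is a constant $K'\ge2$ with the following property. Let a distribution on $\mathbb R^n$ be $B$-separable for one of the four SVMs, with $B\ge2$ and bandwidth parameter $\gamma^*$.*

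*(a) If $\ell\ge K'B^2$, then with probability at least $1-\varepsilon$ the hard-margin machine with bias and $\gamma=\gamma^*$ has error at most $\varepsilon$.*

*(b) Let $D=\lceil K'B^2\ln B\rceil$. If $\ell\ge K'\binom{n+D}{D}$, then with probability at least $1-\varepsilon$ the bias-free hard-margin machine has error at most $\varepsilon$ for all sufficiently small $\gamma$. The threshold on $\gamma$ may depend on the sample and the distribution.*

Part (a) is a standard margin bound, included for comparison.

To combine the theorems, fix one of the four SVMs. Let $N_{\rm with}(n,B)$ be the smallest $\ell$ such that, for every $B$-separable distribution on $\mathbb R^n$, with probability at least $3/4$ some pair $(C,\gamma)$ gives error at most $1/4$. Define $N_{\rm without}(n,B)$ in the same way for the bias-free machine on the same distributions.

**Corollary 3.** *There are constants $c,c'>0$, depending only on $d$, such that whenever $\nu=\min\{B^2,n\}\ge c'$ we have $N_{\rm with}(n,B)\le c'B^2$ and*

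$$c\,\nu\ln\frac{2n}{\nu}\ \le\ \ln N_{\rm without}(n,B)\ \le\ c'\,\nu\ln\frac{2n}{\nu}\cdot\ln B .$$

*Proof.* The bound on $N_{\rm with}$ is Theorem 2(a) with $\varepsilon=1/4$.

For the lower bound, apply Theorem 1 with $\varepsilon=1/20$, with $n-2$ in place of $n$, and with $j=\lfloor\nu/(2K)\rfloor$. We may assume $K\ge2$. For $\nu\ge2K$ we have $j\ge\nu/(4K)$, $Kj\le\min\{B^2,n-2\}$, and $(n-2)/j\ge2n/\nu$.

For the upper bound, apply Theorem 2(b) with $\varepsilon=1/4$. If $B^2\le n$, use $\ln\binom{n+D}{D}\le D\ln(e+en/D)$ and $D\ge B^2$. Otherwise use $\ln\binom{n+D}D\le n\ln(D+1)$. ∎

For $B^2=n$, the sample size rises from $O(n)$ to $2^{\Omega(n)}$. For a fixed large $B$, the machine with bias needs a number of examples that is independent of the dimension, while the bias-free machine needs $n^{\Omega(B^2)}$.

## 4 A Problem That Needs the Bias

The distribution has a fine part and a coarse part. On the fine part the label changes many times along short segments, and no expansion in wide kernels can follow these changes. The coarse part contains a diffuse class whose points are far from each other. With narrow kernels, a bias makes this class the default prediction. Without bias, the prediction is dictated by the nearest training input, which we arrange to have the wrong label. Points that are nearest neighbors of many others are known as hubs [20].

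### 4.1 Construction

Put

$$\mu=\varepsilon/3,\qquad \ell_0=\lceil\mu^{-1}\ln(1/\mu)\rceil,\qquad Z=7j+\ell_0,\qquad\delta=n^{-20}.$$

Let $m$ be the smallest multiple of $d$ that is at least $3d^2Z/\mu$. Then $m/j$ is bounded in terms of $d$ and $\varepsilon$. Throughout, $K$ is taken sufficiently large in terms of $d$ and $\varepsilon$. In particular, $6j\le m\le n$ and $d^2/n\le\mu$.

Write inputs as $x=(h,t,\xi)\in\mathbb R\times\mathbb R\times\mathbb R^n$. The distribution is a mixture of three components.

- The **comb** has weight $(1-\mu)d/(2d-1)$. Here $x=(0,\,pn\delta,\,\xi)$, with $p$ uniform in $\{1,\dots,m\}$ and, independently, $\xi$ uniform in the ball of radius $\delta$. The label is the class congruent to $p$ modulo $d$.
- The **hub** has weight $\mu$. It is the point $(1,0,0)$ with label $1$.
- The **shell** has weight $(1-\mu)r_d$. Here $x=(1,0,\xi)$, with $\xi$ uniform on the unit sphere. The label is $d$.

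All inputs satisfy $|x|^2\le2$ and $0\le t\le T:=n^2\delta$.

*Proof of Theorem 1(a).* The constant prediction $d$ has error $\mu+(1-\mu)r_d\le r_d+\varepsilon$.

Let $\gamma^*=1/(2\delta^2)$. The *prototypes* are the hub and those points $(0,pn\delta,0)$ whose label is not $d$. There are at most $m$ of them. For $c<d$, let $g_c$ be the sum of $k_{\gamma^*}(z,\cdot)$ over the prototypes $z$ of class $c$.

An input of class $y<d$ is within $\delta$ of a prototype of its class, so $g_y\ge e^{-1/2}>1/2$ there. Every other distance between an input and a prototype is at least $n\delta$, as is every distance between two prototypes. At any input or prototype, these distant prototypes together contribute at most $me^{-n^2/2}\le1/(4d)$. Define

$$F_c=4d\,g_c-2\quad(c<d),\qquad F_d=2d-2-4d\sum_{c<d}g_c .$$

The entries sum to zero. At every example $(x,y)$ we have $F_y(x)\ge1$ and $F_c(x)\le-1$ for $c\neq y$, so all four losses vanish. Since the kernel is positive, the kernel part $f$ of $F$ satisfies

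$$\|f\|^2\le32d^2\Big\|\sum_{c<d}g_c\Big\|^2\le64d^2m\le Kj .\qquad∎$$

**Typical samples.** Let $\rho=n/j$ and $\tau=\rho^{-1/4}\le1/4$, and assume $\ell\le\rho^{j/10}$. We call a sample *typical* if

- every comb example has $|\xi_i|\ge\delta/2$, and
- any two different examples outside the hub satisfy $|\langle\xi_i,\xi_k\rangle|\le\tau|\xi_i||\xi_k|$.

A uniform unit vector in $\mathbb R^n$ has inner product above $\tau$ with a given unit vector with probability at most $e^{-n\tau^2/2}$ [1]. Hence the sample fails to be typical with probability at most

$$\ell2^{-n}+\ell^2e^{-n\tau^2/2}\le2\big(\rho^{1/5}e^{-\sqrt\rho/2}\big)^j\le\mu . \tag{3}$$

We also have

$$\ell(2\tau)^j\le(2\rho^{-3/20})^j\le1/2 . \tag{4}$$

For the rest of this section we fix a typical sample. The index $i$ now runs over its *distinct* inputs $x_i=(h_i,t_i,\xi_i)$, with multiplicities $N_i$. Only the hub can be repeated, and it has index $0$ if it is present. By the representer theorem, the bias-free solution has the form $f=\sum_i\beta_ik_\gamma(x_i,\cdot)$ with $\beta_i\in\mathbb R^d$.

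### 4.2 Wide Kernels

The number of sign changes of a Gaussian expansion along a line is at most linear in the number of its terms. This is the basis of a lower bound in [4]. We need a much stronger statement: for wide kernels, up to $\rho^{j/10}$ terms produce only $O(j)$ zeros on most segments of the comb. The key is that nearly orthogonal frequencies cannot cancel to high order. The following lemma is proved in appendix A.

**Lemma 4.** *Let $G(u)=\sum_ia_ie^{\langle\xi_i,u\rangle}$ with real coefficients and $\sum_i|a_i|=1$, and let $0<s\le n^{-17}$. Then $|G(u)|>s^{6j}$ on the ball $|u|\le s$, except on at most a fraction $1/n$ of its volume.*

**Lemma 5.** *Let $\gamma\le n^2$, and let $g=\sum_ic_ik_\gamma(x_i,\cdot)$ with real $c_i$, not all zero. For all but a fraction $1/n$ of the $\xi$ with $|\xi|\le\delta$, the function $t\mapsto g(0,t,\xi)$ has at most $7j$ zeros in $[0,T]$.*

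*Proof.* Put $A=\sum_i|c_i|e^{-\gamma|x_i|^2}$, $a_i=c_ie^{-\gamma|x_i|^2}/A$, and $u=2\gamma\xi$. Then

$$g(0,t,\xi)=A\,e^{-\gamma(t^2+|\xi|^2)}H(t),\qquad H(t)=\sum_ia_i\,e^{2\gamma t_it+\langle\xi_i,u\rangle}. \tag{5}$$

The vector $u$ ranges over the ball of radius $s=2\gamma\delta\le n^{-17}$. By Lemma 4, $|H(0)|>s^{6j}$ for all but a fraction $1/n$ of the $\xi$.

The function $H$ is entire. For complex $t$ with $|t|\le T/s$ we have $|2\gamma t_it|\le T^2/\delta\le1$, and so $|H(t)|\le e^2\le1/s$. By Jensen's formula, the number of zeros of $H$ in $|t|\le T$ is at most

$$\frac{\ln(s^{-1}/s^{6j})}{\ln(1/s)}=6j+1\le7j.\qquad∎$$

Few zeros imply many errors.

**Lemma 6.** *Fix $\xi$. Suppose that each function $t\mapsto(f_c-f_e)(0,t,\xi)$ either vanishes identically or has at most $Z$ zeros in $[0,T]$. Then $f$ misclassifies at least a fraction $1-1/d-\mu$ of the $m$ comb points with this $\xi$.*

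*Proof.* Remove from $[0,T]$ the at most $d^2Z$ zeros of those differences that do not vanish identically. At most $d^2Z+1$ intervals remain, and the prediction is constant on each. The labels are cyclic, so an interval with $q$ comb points contains at most $q/d+1$ correctly classified ones. Counting the removed points as correct gives at most $m/d+2d^2Z+1\le m(1/d+\mu)$ correct predictions. ∎

### 4.3 Narrow Kernels

We first bound the Gram matrix from below. This will control the coefficients for every value of $C$.

**Lemma 7.** *For $\gamma\ge1$, the Gram matrix $M_\gamma$ of the distinct inputs satisfies $M_\gamma\succeq n^{-242j}I$.*

*Proof.* Let $\gamma=1$ and $g=\sum_ic_ik_1(x_i,\cdot)$ with coefficient vector $c\neq0$. In (5) we have $A\ge e^{-2}|c|$. Lemma 4 provides a $\xi$ with

$$\|g\|\ge|g(0,0,\xi)|\ge e^{-3}(2\delta)^{6j}|c|\ge n^{-121j}|c| .$$

This is the claim for $\gamma=1$. For $\gamma>1$, the matrix $M_\gamma-n^{-242j}I$ is the entrywise product of $M_1-n^{-242j}I$ and $M_{\gamma-1}$. It is positive semidefinite by the Schur product theorem. ∎

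**Lemma 8.** *Suppose that the sample contains the hub, the loss is regular, and $\gamma\ge n^2$. For every $C$, the bias-free solution predicts class $1$ on at least a fraction $1-\mu$ of the shell.*

*Proof.* Let $v_i=f(x_i)$ and $\theta=\theta(C)$. Since $M_\gamma$ is invertible, we can use the $v_i$ as the variables of (1). The gradient of $\frac12\|f\|^2$ with respect to $v_i$ is $\beta_i$, so the optimality conditions are

$$-\beta_i\in CN_i\,\partial L_{y_i}(v_i). \tag{6}$$

*Size of the coefficients.* The vector $p=p_{y_i}(C)$ satisfies $-p\in C\,\partial L_{y_i}(p)$. Monotonicity of the subdifferential gives $\langle\beta_i/N_i-p,\ v_i-p\rangle\le0$, and therefore

$$\langle\beta_i,v_i\rangle\le\theta|\beta_i|+N_i\theta\|f\| .$$

With $S=\sum_i|\beta_i|$, summation yields $\|f\|^2\le\theta(S+\ell\|f\|)$. By Lemma 7,

$$S\le\sqrt\ell\,n^{121j}\|f\|\le n^{122j}\|f\|.$$

It follows that $\|f\|\le\theta n^{123j}$ and

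$$S\le\theta\,n^{245j}. \tag{7}$$

*The coefficient of the hub.* All other inputs have distance at least $1$ from the hub. Thus $v_0=\beta_0+w$ with $|w|\le e^{-\gamma}S$. Let $p^*=p_1(CN_0)$. By (6) and monotonicity, $\langle\beta_0-p^*,\ \beta_0+w-p^*\rangle\le0$. Hence $|\beta_0-p^*|\le|w|$.

*The prediction on the shell.* By (3), at least a fraction $1-\mu$ of the shell points $x=(1,0,\xi)$ satisfy $\langle\xi,\xi_i\rangle\le1/4$ for every shell example $i$. Such a point has squared distance $1$ from the hub, and at least $3/2$ from every other training input. Therefore $|e^\gamma f(x)-\beta_0|\le e^{-\gamma/2}S$. By (7) and $j\le n/K$,

$$|e^\gamma f(x)-p^*|\le2\theta\,e^{-n^2/2}n^{245j}<\frac{\theta}{2\sqrt d}.$$

By (2), the first entry of $p^*$ exceeds each other entry by at least $\theta(CN_0)/\sqrt d\ge\theta/\sqrt d$. So the first entry of $f(x)$ is the largest. ∎

### 4.4 Combining the Cases

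*Proof of Theorem 1(b).* If $\ell>\ell_0$, the hub is missing from the sample with probability at most $e^{-\mu\ell_0}\le\mu$. By (3), with probability at least $1-2\mu$ the sample is typical and, if $\ell>\ell_0$, contains the hub. This event does not involve the loss, $C$, or $\gamma$. On this event there are three cases.

If $\gamma\le n^2$, apply Lemma 5 to each nonzero difference $f_c-f_e$. The hypothesis of Lemma 6 then holds for all but a fraction $d^2/n\le\mu$ of the $\xi$. The error is at least

$$(1-\mu)\frac{d}{2d-1}\Big(1-\frac1d-2\mu\Big)\ge r_d-3\mu=r_d-\varepsilon .$$

If $\ell\le\ell_0$, the same bound holds for every $\gamma$. Indeed, the function $H$ in (5) is then a sum of at most $\ell_0$ real exponentials. It vanishes identically or has fewer than $\ell_0$ real zeros, so Lemma 6 applies to every $\xi$.

If $\gamma>n^2$ and $\ell>\ell_0$, Lemma 8 applies. The shell has label $d\ne1$, so the error is at least $(1-\mu)^2r_d\ge r_d-\varepsilon$. ∎

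## 5 Generalization Analysis

An example of class $y$ can be misclassified only if $\langle a,F(x)\rangle\le0$ for some $a\in A_y$. As in [8], we bound each such binary event and take a union bound. There are at most $d^2$ pairs $(y,a)$.

### 5.1 Machines With Bias

*Proof of Theorem 2(a).* A hard-margin solution has $\|f\|\le B$. Let $\psi(t)=\min\{1,[1-t]_+\}$. For a fixed class $y$, consider the functions

$$(x,y')\mapsto\mathbb 1[y'=y]\,\psi(g(x)+b'),\qquad g\in\mathcal H_{\gamma^*},\quad\|g\|\le dB,\quad b'\in\mathbb R.$$

Restricting to $|b'|\le dB+1$ does not change this class. By the contraction inequality and the usual bound for kernel classes, its Rademacher complexity is $O(dB/\sqrt\ell)$ [2].

For every $a\in A_y$, the choice $g+b'=\langle a,F\rangle$ gives a member of the class that vanishes on the sample and dominates the indicator of the corresponding error event. By symmetrization, the expected error is $O(d^3B/\sqrt\ell)$. Markov's inequality gives the claim. ∎

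### 5.2 Rational Approximation

Next we show that a $B$-separable problem is separable by polynomials of degree $O(B^2\ln B)$, regardless of the dimension and diameter of the data. We blend local Taylor polynomials with inverse distance weights, a device due to Shepard [21] (see also [11]). The norm bound limits the number of centers that are needed.

**Lemma 9.** *Let $f\in\mathcal H_\gamma^d$ be $V$-valued with $\|f\|\le1$, and let $0<\eta\le1/2$. There are a $V$-valued polynomial $P$ and an everywhere positive polynomial $Q$, both of degree $O(\eta^{-2}\ln(1/\eta))$, such that*

$$|f(x)-P(x)/Q(x)|\le2\eta\qquad\text{for all }x\in\mathbb R^n .$$

*The implied constant is absolute.*

*Proof.* Rescale the inputs so that $\gamma=1$. Let $r^2=\ln(2/\eta^2)$ and $\Omega=\{x:|f(x)|>\eta\}$. If $\Omega$ is empty, take $P=0$ and $Q=1$.

Let $z_1,\dots,z_J\in\Omega$ have pairwise distances at least $r$, and put $u_i=f(z_i)/|f(z_i)|$. Then

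$$J\eta\le\sum_i\langle u_i,f(z_i)\rangle\le\Big\|\sum_iu_i\,k_1(z_i,\cdot)\Big\|\le\sqrt{J+J^2\eta^2/2},$$

so $J\le2/\eta^2$. Choose a maximal such set. Every point of $\Omega$ is then within $r$ of some $z_i$.

Let $q$ be the smallest even integer with $q\ge256r^2$, and let $T_i$ be the Taylor polynomial of $f$ at $z_i$ of degree $q-1$. In any unit direction, the $q$-th derivative of the feature map has squared norm $(2q)!/q!\le(2q)^q$. Taylor's theorem and $q!\ge(q/e)^q$ give, for all $x$,

$$|f(x)-T_i(x)|\le\frac{(2q)^{q/2}}{q!}\,|x-z_i|^q\le\Big(\frac{4|x-z_i|}{\sqrt q}\Big)^q .$$

Away from the centers define

$$\omega_i(x)=\Big(\frac{2r}{|x-z_i|}\Big)^q,\qquad R=\frac{\sum_i\omega_iT_i}{1+\sum_i\omega_i}.$$

Then $\omega_i|f-T_i|\le(8r/\sqrt q)^q\le2^{-q}$, and hence

$$|f(x)-R(x)|\le\frac{|f(x)|}{1+\sum_i\omega_i(x)}+J2^{-q}.$$

The second term is at most $\eta$, because $2^{-q}\le e^{-2r^2}=\eta^4/4$. The first term is at most $\eta$ outside $\Omega$. Inside $\Omega$ some weight is at least $2^q$, so the first term is at most $2^{-q}\le\eta$ there as well.

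Multiply the numerator and denominator of $R$ by $\prod_i|x-z_i|^q$. As $q$ is even, this gives polynomials $P$ and $Q$ of degree at most $Jq$. The polynomial $Q$ is positive everywhere because the centers are distinct. The error bound extends to the centers by continuity. ∎

### 5.3 Machines Without Bias

Gaussian kernel methods approach linear or polynomial methods as $\gamma\to0$ [10, 15, 17]. We combine a direct estimate of this kind with Lemma 9. Clearing the denominator of a rational approximation to obtain a polynomial classifier is a standard step [3].

*Proof of Theorem 2(b).* Let $f+b$ witness $B$-separability. Apply Lemma 9 to $f/B$ with $\eta=1/(4dB)$, and put $\Pi=BP+bQ$. This polynomial is $V$-valued and has degree at most $D$ if $K'$ is large. Almost surely, for all $a\in A_y$,

$$\langle a,\Pi(x)\rangle\ge Q(x)(1-2\eta Bd)=Q(x)/2>0 .$$

Fix the sample and rescale $\Pi$ so that these inner products are at least $2$ on it. For small $\gamma$, the function $e^{-\gamma|x|^2}\Pi(x)$ then satisfies the hard-margin constraints.

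The space $\mathcal H_\gamma^d$ consists of the functions $e^{-\gamma|x|^2}\sum_\alpha g_\alpha x^\alpha$ for which

$$\sum_\alpha\alpha!\,(2\gamma)^{-|\alpha|}\,|g_\alpha|^2$$

is finite, and this sum is the squared norm [23]. Here $|\alpha|$ is the order of the multi-index $\alpha$. Thus, for small $\gamma\le1/2$, the bias-free solution $f^\gamma=e^{-\gamma|x|^2}g^\gamma$ satisfies $\|f^\gamma\|^2\le\Lambda(2\gamma)^{-D}$, with $\Lambda$ independent of $\gamma$.

Let $P^\gamma$ be the part of $g^\gamma$ of degree at most $D$. By the Cauchy–Schwarz inequality,

$$|g^\gamma(x)-P^\gamma(x)|^2\le\|f^\gamma\|^2\sum_{q>D}\frac{(2\gamma|x|^2)^q}{q!}\le2\gamma\Lambda\,e^{|x|^2}. \tag{8}$$

At each training example, $\langle a,g^\gamma(x_i)\rangle\ge1$ for all $a\in A_{y_i}$. For small $\gamma$, therefore, none of the sets

$$\{(x,y'):\ y'=y,\ \langle a,P^\gamma(x)\rangle\le1/2\},\qquad a\in A_y, \tag{9}$$

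meets the sample.

For each $y$, these sets belong to a fixed family of VC dimension at most $\binom{n+D}D$, namely the polynomial sublevel sets of degree at most $D$ within class $y$. We use the $\epsilon$-net theorem [5]: for a family of VC dimension $v$, a sample of size $O(\sigma^{-1}(v\ln(1/\sigma)+\ln(1/\zeta)))$ meets every member of probability above $\sigma$, with probability at least $1-\zeta$.

Take $\sigma=\varepsilon/(2d^2)$ and $\zeta=\varepsilon/d$. With probability at least $1-\varepsilon$, the sets (9) have total probability at most $\varepsilon/2$, simultaneously for all small $\gamma$. A misclassified example outside these sets must satisfy $|g^\gamma(x)-P^\gamma(x)|>1/(2d)$. By (8), the probability of this event tends to zero as $\gamma\to0$. ∎

## 6 Discussion and Conclusions

Universality of the kernel does not make the bias dispensable. Under the ordinary margin assumption, removing the bias from a Gaussian SVM raises the worst-case sample size from $O(B^2)$ to a quantity exponential in $\min\{B^2,n\}$. Neither tuning $C$ and $\gamma$ nor switching among the WW, CS, LLW, and OVA losses avoids this.

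The fast solvers of [8, 24] can nevertheless be kept. A known alternative is to regularize the bias [14], which amounts to bias-free training with the kernel $k_\gamma+1$ and adds no equality constraint to the dual. This preserves the margin guarantee. Suppose that all classes occur in a $B$-separable problem. For OVA and LLW, each $F_c$ takes both signs, so $|b_c|\le B$. For WW and CS, each $F_c-F_e$ with $c\ne e$ takes both signs, so $|b_c|\le\sqrt2B$ after centering $b$. The problem is thus separable for $k_{\gamma^*}+1$ with squared norm at most $(2d+1)B^2$, and the proof of Theorem 2(a) applies. By Theorem 1, adding this constant to the kernel can save exponentially many examples.

Our lower bound is a worst-case statement and does not conflict with the benchmark results in [8, 24]. The distribution has two length scales whose ratio is a large polynomial in $n$, which we have not optimized. The machine uses one isotropic bandwidth and one value of $C$ for all classes, so learned metrics and sums of kernels are not covered. Scores are compared exactly. A rule that assigns very small scores to a chosen default class would act as a bias.

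Two questions remain open. One is whether the factor $\ln B$ in Corollary 3 can be removed. The other is whether a similar gap exists for kernels of finite smoothness, such as the Laplace kernel, to which the zero counting in section 4.2 does not apply.

## A Small Values of Exponential Sums

This appendix proves Lemma 4. We first find a polynomial of low degree that detects the coefficients $a_i$. We then show that no such polynomial can exist if $G$ is small on a large set.

### A.1 Isolating One Frequency

For a polynomial $U$, let $\|U\|_1$ be the sum of the absolute values of its coefficients. This norm is submultiplicative. We claim that there is a polynomial $U$ with

$$\deg U\le3j,\qquad\|U\|_1\le n^{22j},\qquad\Big|\sum_ia_iU(\xi_i)\Big|\ge n^{-j}. \tag{10}$$

If the hub is present and $|a_0|\ge3/4$, then $|\sum_i a_i|\ge1/2$ and we take $U=1$. Otherwise let $i$ maximize $|a_i|$ among the inputs other than the hub, so that $|a_i|\ge1/(4\ell)$. Define

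$$U(\xi)=\begin{cases}\langle\xi_i,\xi\rangle^j&\text{if }x_i\text{ is in the shell},\\[2pt](1-|\xi|^2)\big(\langle\xi_i,\xi\rangle/|\xi_i|^2\big)^j&\text{if }x_i\text{ is in the comb}.\end{cases}$$

In both cases $U(\xi_i)\ge3/4$, and $U$ vanishes at the hub. In the second case $U$ also vanishes on the shell. Since the sample is typical, $|U(\xi_k)|\le(2\tau)^j$ for all $k\ne i$. By (4),

$$\Big|\sum_ka_kU(\xi_k)\Big|\ge|a_i|\Big(\frac34-\ell(2\tau)^j\Big)\ge\frac1{16\ell}\ge n^{-j}.$$

Finally, $\deg U\le j+2\le3j$ and $\|U\|_1\le(n+1)(2\sqrt n/\delta)^j\le n^{22j}$. This proves (10).

### A.2 Proof of Lemma 4

We use two classical inequalities for a real polynomial $P$ of degree at most $J$.

- *Brudnyi–Ganzburg* [6]. If $\mathcal K\subset\mathbb R^n$ is a convex body and $E\subset\mathcal K$ has relative volume at least $\lambda>0$, then $\sup_{\mathcal K}|P|\le(4n/\lambda)^J\sup_E|P|$.
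- *A. A. Markov.* In one variable, $\sup_{[-w,w]}|P'|\le(J^2/w)\sup_{[-w,w]}|P|$.

Let $J=6j\le n$, and let $P$ be the Taylor polynomial of $G$ at $0$ of degree $J$. Since $|\xi_i|\le1$ and $\sum_i|a_i|=1$, on the ball $|u|\le s$ we have

$$|G(u)-P(u)|\le\sum_{q>J}\frac{s^q}{q!}\le s^J .$$

Suppose that $|G|\le s^J$ on more than a fraction $1/n$ of this ball. Then $|P|\le2s^J$ on that set. The first inequality gives

$$\sup_{|u|\le s}|P(u)|\le2(4n^2s)^J\le(n^3s)^{6j}.$$

The ball contains the cube $[-s/\sqrt n,\,s/\sqrt n]^n$. By the second inequality, each partial derivative multiplies the supremum over this cube by at most $J^2\sqrt n/s\le n^3/s$. Hence, for every multi-index $\alpha$ of order at most $3j$,

$$\Big|\sum_ia_i\xi_i^\alpha\Big|=|\partial^\alpha P(0)|\le(n^3/s)^{3j}(n^3s)^{6j}=n^{27j}s^{3j}\le n^{-24j}.$$

For the polynomial $U$ from (10), this yields

$$\Big|\sum_ia_iU(\xi_i)\Big|\le n^{22j}\,n^{-24j}<n^{-j},$$

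which contradicts (10). ∎
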